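# Open Rankings Can Replace Entry Barriers in Large Content Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Content platforms can try to protect quality by charging entry fees or by excluding creators. We ask how much of their effect is available from ranking alone. Quality is observed exactly, and perfect quality costs more than the reward budget. Creators have independent cost functions whose distributions the platform knows. Costs are continuous and strictly increasing, but need not be convex or ordered.

Take any budget-feasible outcome in which the admitted creators face a common price list for quality. We construct a rank-order mechanism with the same budget, no fee and no admission rule. In every Nash equilibrium, and against any independently acting entrants, it yields at least a $1-\varepsilon$ fraction of the outcome's expected number of items above every quality level, less $\varepsilon^{-O(1)}$ items. The loss does not depend on the costs or on the number of creators. With identically distributed costs, the comparison covers the symmetric equilibria of all anonymous mechanisms, whatever fees they charge. With known costs, open rankings secure half of the first-best value of any symmetric norm of quality, in the limit where single items are negligible. The constant one half is tight.

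## 1 Introduction

Online platforms divide a limited pool of rewards among creators who differ widely in ability and technology. One creator produces passable content almost for free but cannot improve on it. Another pays a large setup cost and then improves cheaply. New creators arrive constantly. A platform that cares about quality must decide whether to restrict who takes part.

Zhu, Xie and Cheung (2025) frame this decision in terms of two kinds of barrier. A *structural* barrier is produced by equilibrium play itself. A *strategic* barrier, such as an entry fee, is imposed by the platform. For the Rank-Order Mechanism (RO) with identical creators, they show that the incumbents' equilibrium strategies leave no profit for another creator of the same kind. They then study how fees improve on a given RO or Proportional Mechanism (PM). Their first open problem is reward design for heterogeneous creators. Behind it lies a basic question: once the rewards are well designed, are strategic barriers needed at all?

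We show that they are not, apart from a small fraction of the items and a bounded number more, provided that quality is observed exactly and admitted creators are paid on common terms. The benchmark may exclude anyone, charge fees, and pay according to any common function of quality. An open RO sees only ranks and turns nobody away. Nevertheless, a platform that knows the cost distributions can choose one that matches the benchmark at all quality levels at once, in its worst equilibrium, whoever else enters independently (Theorem 3).

This has two consequences. First, with known costs and negligible individual items, open ROs can guarantee one half of first-best quality, and no larger fraction (Theorem 4). Second, several families of strategic barriers are matched by an open RO (Theorem 6). These include posted prices with fees, and RO and PM with fees and a bounded gross pool. When costs are identically distributed, they include the symmetric equilibria of every anonymous mechanism.

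The additive loss in these results is a polynomial of very high degree in $1/\varepsilon$, so they are statements about large markets. Proposition 5 gives a weaker guarantee for markets of every size.

Section 2 sets out the model, and Sections 3 and 4 treat structural and strategic barriers. The proofs are in the appendix.

**Related work.** The idea that ranks can imitate piece rates is due to Lazear and Rosen (1981). Green and Stokey (1983) prove a large-market version for identical agents. With heterogeneous agents, equilibria of rank-order contests are understood mainly for special prize sequences or payoffs (Bulow and Levin, 2006; Siegel, 2009; Xiao, 2016). Golrezaei, Hajiaghayi and Shin (2026) find optimal prizes for a broad class of objectives with identical creators. Exclusion and negative prizes can help in finite contests (Baye, Kovenock and de Vries, 1993; Liu et al., 2018), and Liu et al. (2026) study pre-selection.

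The closest work is that of Olszewski and Siegel. They approximate the equilibria of large contests by single-agent mechanisms, along sequences in which the distributions of types and prizes converge. Under single crossing the limit is unique, and they optimise the prizes (Olszewski and Siegel, 2016, 2020). Without single crossing, they obtain a weaker approximation by a larger set of mechanisms (Olszewski and Siegel, 2015). We start from a desired outcome and build prizes that control every equilibrium. We need neither single crossing nor a limiting distribution, and our bound is uniform over cost functions and entrants.

Several ingredients have earlier sources. Our benchmark is in the spirit of the envy-free benchmark of Hartline and Yan (2011). Hartline, Kleinberg and Malekian (2011) use assignment prices to preserve a distribution of outcomes. Our counting argument is a quantitative relative of the overdemanded sets of Demange, Gale and Sotomayor (1986). Theorem 4 uses a program in the style of Eisenberg and Gale (1959), and the factor one half for a uniform price is familiar from budget-feasible procurement (see Anari, Goel and Nikzad, 2014). Proposition 5 is a smoothness argument (Roughgarden, 2015).

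## 2 Model

There are $n$ risk-neutral creators. Creator $i$ chooses a quality $Q_i\in[0,1]$ and receives her reward minus her cost $c_i(Q_i)$. Throughout, cost functions are continuous and strictly increasing, with $c_i(0)=0$ and $c_i(1)>1$. The platform's budget is $1$. The condition $c_i(1)>1$ is also assumed in the structural barrier theorem of Zhu et al. (2025).

The cost functions are independent random elements of $C[0,1]$, and each creator observes her own. Their distributions are commonly known and may differ across creators. We speak of *known costs* when all these distributions are point masses.

**Open Rank-Order Mechanism.** An open RO is a sequence of prizes $\alpha_1\ge\alpha_2\ge\dots\ge0$ with $\sum_j\alpha_j\le1$. The item ranked $j$-th by quality earns $\alpha_j$, with ties broken uniformly at random. There is no fee, quality threshold or admission rule.

Any finite number of *entrants* may join after the prizes are fixed. Their qualities are independent of one another and of the creators' costs and qualities. Entrants may be strategic, but need not be.

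**Nash Equilibrium (NE).** Let $g_i(s)$ be creator $i$'s expected reward from quality $s$, given the behaviour of everyone else.

**Definition 1.** Independent, possibly mixed strategies form an NE if, for each creator $i$, her quality $Q_i$ almost surely maximises $g_i(s)-c_i(s)$.

With known costs and strategic entrants, or no entrants, an NE exists by Reny (1999). Indeed, the sum of payoffs is continuous, and a slight increase in quality secures almost the current payoff. Our guarantees hold for every NE.

**Quality profile.** Let $N(s)$ be the expected number of items of quality at least $s$, including those of entrants. This function determines every additive quality metric. For example,
$$\mathbb E\sum_iQ_i^p=\int_0^1ps^{p-1}N(s)\,ds .$$

## 3 Structural Barriers

We first show that competition for ranks can reproduce the effect of explicit gates and prices. We then compare open ROs with the first best.

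### 3.1 Structural Barriers under Rank-Order Mechanism

Our benchmark leaves admission unrestricted. It asks only that admitted creators have access to a common price list.

**Definition 2 (Gated outcome).** A gated outcome consists of a random admitted set $A\subseteq[n]$, random qualities $q_i^*$ and net payments $r_i^*$ for $i\in A$, and a fixed measurable *price list* $T:[0,1]\to\mathbb R$. The random objects may depend on the costs in any way. We require $\mathbb E\sum_{i\in A}r_i^*\le1$ and, almost surely,
$$r_i^*-c_i(q_i^*)\ \ge\ \max\{0,\;T(s)-c_i(s)\}\qquad\text{for all } i\in A,\ s\in[0,1].\tag{1}$$
Its quality profile and its *premium* are
$$N^*(s)=\mathbb E\,|\{i\in A:q_i^*\ge s\}|,\qquad \Delta=\mathbb E\sum_{i\in A}\bigl(r_i^*-T(q_i^*)\bigr).$$

The premium is the total amount paid above list price, and it is nonnegative by (1). A posted reward schedule has $\Delta=0$, whatever fee and admission rule accompany it. Section 4 gives further examples.

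From now on, $\varepsilon\le1/100$ and $1/\varepsilon$ is a positive integer.

**Theorem 3 (Open rankings match gated outcomes).** *In the model of Section 2, take any gated outcome with $\Delta\le\varepsilon^2$. There is an open RO such that, for every set of entrants and every NE,*
$$N(s)\ \ge\ (1-8\varepsilon)\,N^*(s)-2\varepsilon^{-102}\qquad\text{for all }s\in(0,1].$$

The additive loss does not grow with $n$. The theorem therefore protects the upper tail of the quality distribution even when that tail is a vanishing fraction of the market. We have not optimised the exponent. Some additive loss is unavoidable, since a lone creator responds to a posted price but produces nothing under any RO.

**Example: identical creators.** Let $n$ creators share a known cost $c$, and let $c(s^*)=1/n$. A posted price of $1/n$ buys $n$ items of quality $s^*$. Copying these payments into $n$ equal prizes buys nothing. Instead, offer $k=(1-\varepsilon)n$ prizes of value $1/k$, taking $k$ to be an integer. In the symmetric NE (Zhu et al., 2025, Theorem 2),
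$$\Pr\bigl[\mathrm{Bin}(n-1,\,N(s^*)/n)\le k-1\bigr]=k\,c(s^*)=1-\varepsilon .$$
Hoeffding's inequality gives $N(s^*)\ge k-\sqrt{n\ln(1/\varepsilon)/2}$. A slight shortage of prizes does the work of a quality threshold.

When cost functions cross, this simple argument is no longer available. A creator may be indifferent between very different quality levels. A small change in her incentives can move her to another level, where she displaces someone else, and so on through the market.

The proof controls these chains in two steps. First, a fixed-point argument replaces the benchmark by an auxiliary market. In it, the payments for each quality tier are spread evenly over a short interval. Second, we use these payments as prizes, after deleting the bottom of each interval and thinning the rest.

Suppose some prize could then be won at too low a quality. Many creators would earn more than in the auxiliary market, and nearly all of them would have to hold underpriced prizes. Because of the thinning, those prizes would attract still more creators. The number of such creators would grow geometrically, which is impossible.

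### 3.2 Comparison with the First Best

In this subsection costs are known. Let $\|\cdot\|$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\|(1,0,0,\dots)\|=1$. Examples are the $L^p$ norms and the total quality of the best $k$ items. A planner who dictates qualities and reimburses costs obtains
$$\mathrm{OPT}=\max\Bigl\{\|\mathbf q\|:\sum_ic_i(q_i)\le1\Bigr\}.$$
Let $q_{\max}$ be the largest entry of a maximiser.

**Theorem 4.** *Suppose costs are known.*

1. *For each such norm there is an open RO such that, for every set of entrants and every NE,*
$$\mathbb E\|\mathbf Q\|\ \ge\ \Bigl(\tfrac12-5\varepsilon\Bigr)\mathrm{OPT}-3\varepsilon^{-102}q_{\max}.$$
2. *For the $L^1$ norm, every $m\ge1$ and every $\eta\in(0,1/8]$, there is a market with $\mathrm{OPT}\ge m$ in which every NE of every open RO, without entrants, has $\mathbb E\|\mathbf Q\|_1\le(\frac12+7\eta)\,\mathrm{OPT}$.*

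When a few items account for the norm, Theorem 4 says nothing. The next result covers that case and allows correlated play. A *coarse correlated equilibrium* is a joint distribution of all qualities, including the entrants', under which no creator gains by switching to a fixed quality. Write $\mathbf q_-$ for $\mathbf q$ with one largest entry deleted.

**Proposition 5.** *Suppose costs are known and $\sum_ic_i(q_i)\le\beta<1$. There is an open RO, depending only on the norm and the sorted vector $\mathbf q$, such that every coarse correlated equilibrium satisfies*
$$\mathbb E\|\mathbf Q\|\ge\tfrac{1-\beta}{2}\,\|\mathbf q_-\|.$$
*In particular, if costs are convex, then for any $\mathbf q$ of total cost at most $1$ some open RO guarantees $\|\mathbf q_-\|/8$.*

## 4 Strategic Barriers

We now apply Theorem 3 to mechanisms with explicit barriers. The platform may fix any whitelist of creators. The whitelisted creators simultaneously decide whether to enter and what to produce, and staying out yields zero. We require only that expected rewards minus expected fees are at most $1$ in equilibrium. Fees may therefore be recycled into the pool.

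**Theorem 6.** *Let $N^*$ be the quality profile of any of the following.*

- *(a) Best responses to a posted reward schedule with any entry fee.*
- *(b) A symmetric NE of any anonymous mechanism, when the whitelisted creators have identically distributed costs. Net payments may be random or negative, and may depend on all entry decisions and qualities.*
- *(c) Any NE of an RO with any entry fee and fixed nonnegative prizes of total at most $R$, where $R\ge1$.*
- *(d) Any NE of PM with any entry fee and a fixed pool $R\ge1$, divided in proportion to quality.*

*Then there is an open RO such that, for every set of entrants and every NE,*
$$N(s)\ge(1-8\varepsilon)N^*(s)-K\qquad\text{for all }s\in(0,1].$$
*Here $K=2\varepsilon^{-102}$ in cases (a) and (b), and $K=2\varepsilon^{-102}+R^2\varepsilon^{-4}$ in cases (c) and (d).*

Both strategic barriers studied by Zhu et al. (2025) are covered with $R=1$, now for heterogeneous creators. Their Entry Fee Reallocation Mechanism has nonnegative net prizes of total at most $1$, so it falls under (c). Their PM with an entry fee falls under (d). Case (c) also shows that the *worst* equilibrium of a suitable RO nearly matches the *best* equilibrium of any given RO.

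Integrating over $s$ gives the following.

**Corollary 7.** *The open RO of Theorem 6 satisfies, for all continuous nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$,*
$$\mathbb E\sum_i\varphi(Q_i)\ \ge\ (1-8\varepsilon)\,\mathbb E\sum_{i\in A}\varphi(q_i^*)-K,$$
*where $A$ and $q_i^*$ are the participants and qualities in the mechanism being compared.*

Case (b) is the usual setting of Bayesian contest design, except that a type is an entire cost function. There, the best open RO attains at least a $1-o(1)$ fraction of the optimal value over anonymous mechanisms and their symmetric equilibria, as that value grows. The convergence is uniform over type distributions.

## 5 Conclusion

When quality is observed exactly and cost distributions are known, a well-designed ranking does nearly everything that fees and exclusion can do under a common price list. The loss is a small fraction of the items above each quality level, plus a number that does not depend on the market.

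The limits of the result indicate where strategic barriers may still matter. Theorem 3 does not control the very best items. It does not cover substantial personalised payments, or noisy rankings, in which a large crowd of entrants can win by luck. Our prizes also depend on the cost distributions through a fixed point. Computing or learning them efficiently remains open, as does the correct order of the additive loss.

## Appendix A. Summary of Related Work

| Paper | Creators | Result on rank-order rewards |
|---|---|---|
| Zhu et al. (2025) | Identical under RO | Entry barrier and fee reallocation in the symmetric NE |
| Golrezaei et al. (2026) | Identical, power costs | Optimal prizes in the symmetric NE |
| Olszewski and Siegel (2016, 2020) | Single crossing | Limit outcome and optimal limit prizes |
| Olszewski and Siegel (2015) | No single crossing | Approximation by a set of limit mechanisms |
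| This paper | No single crossing, arbitrary independent entrants | Every NE nearly dominates a chosen gated outcome of small premium, with a uniform bound |

## Appendix B. Proof of Theorem 3

### B.1 Preliminaries

**Positions.** Given a quality profile $N$, let $\sigma(x)=\sup\{s:N(s)\ge x\}$, with $\sup\emptyset=0$. Then $N(s)<x$ for $s>\sigma(x)$. By left-continuity, $N(\sigma(x))\ge x$ whenever $x\le N(0)$.

Give each item of quality $q$ an independent uniform *position* in $[N(q+),N(q)]$, where $N(1+)=0$. This is the usual quantile transform. An item at position $x$ almost surely has quality $\sigma(x)$. The expected number of items with positions in a Borel subset of $[0,N(0)]$ equals the length of that set. Define $\sigma^*$ and positions in the gated outcome in the same way.

**Ties.** If $q<1$ is a best response under rank-order prizes, then tie-breaking almost surely does not affect the creator's prize at $q$. To see this, note that qualities $q'\downarrow q$ earn in the limit the prize for winning all ties, at a vanishing extra cost, and that each ordering of tied items has positive probability. In an open RO all best responses are below $1$, since $c_i(1)>1$.

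**The price list.** Replace $T(s)$ by $\max\{0,\sup_{s'\le s}T(s')\}$. Since costs are increasing, this preserves (1), and it does not increase $\Delta$. So we assume that $T$ is nonnegative and nondecreasing.

**Units and tiers.** A *unit* is a pair $(i,\omega)$, where $\omega$ is a realisation of the gated outcome with $i\in A$. Units carry the product of counting measure and probability, which we call *mass*. Each unit has a cost function $c$, a quality $q^*$, a payment $r^*$ and a utility $U=r^*-c(q^*)\ge0$. We may split units by further randomisation.

Set
$$\lambda=1+\varepsilon^2,\qquad x_a=\varepsilon^{-102}\lambda^a,\qquad k_a=x_a-x_{a-1},\qquad M=\varepsilon^{-19},$$
and let $s_a=\sigma^*(x_a)$ and $T_a=T(s_a)$. The *tiers* are the finitely many $a\ge1$ with $s_a>0$. If there are none, then $N^*(s)<x_1<2x_0$ for all $s>0$, and the theorem is trivial.

Tier $a$ consists of the units with positions in $(x_{a-1},x_a]$. It has mass $k_a$, and its qualities lie in $[s_a,s_{a-1}]$. Sums over $a$ or $b$ run over tiers.

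Since $r^*\ge T(q^*)\ge0$, we have $x_0T_0+\sum_ak_aT_a\le1$. Using $k_1=\varepsilon^2x_0$ and $k_{a+1}=\lambda k_a$,
$$\sum_ak_a(T_{a-1}-T_a)\le\varepsilon^2\Bigl(x_0T_0+\sum_ak_aT_a\Bigr)\le\varepsilon^2 .$$
Therefore
$$\sum_a\int_{\text{tier }a}(r^*-T_a)\ \le\ \Delta+\varepsilon^2\ \le\ 2\varepsilon^2.\tag{2}$$

### B.2 An auxiliary market

For each tier $a$ we create *slots* $(a,\ell)$, for $0\le\ell<M$. Slot $(a,\ell)$ requires a quality $\tau_{a,\ell}\in[s_a,1]$, with $\tau_{a,0}=s_a$, and pays
$$y_{a,\ell}=p_a+\ell\delta_a/M .$$
A unit may choose any slot, in any tier, or stay out. Its best utility is
$$V(c)=\max\bigl\{0,\ \max_{a,\ell}\,\bigl(y_{a,\ell}-c(\tau_{a,\ell})\bigr)\bigr\}.$$

**Lemma 8.** *There are numbers $p_a,\delta_a>0$, requirements $\tau_{a,\ell}$, and an assignment of units to best options such that:*

1. *each slot $(a,\ell)$ is occupied by mass exactly $(1-\varepsilon)k_a/M$;*
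2. $\sum_ak_a(p_a+\delta_a)\le1+4\varepsilon$;
3. *$y_{a,\ell}\le2\varepsilon^{-5}\delta_a$, and $(x_a/x_b)^{3/2}\le\delta_b/\delta_a\le(x_a/x_b)^{1/2}$ whenever $a\le b$.*

*Proof.* Let $p_a$ range over $[0,2/k_a]$, and define $\delta$ as a function of $p$ by
$$k_a\delta_a=\varepsilon^5\sum_b\lambda^{-|a-b|/2}\,k_bp_b .$$
Then $p_a\le\varepsilon^{-5}\delta_a$, and consecutive values of $k_a\delta_a$ differ by a factor of at most $\sqrt\lambda$. This gives part 3 whenever $p\ne0$.

Put $P=\sum_ak_ap_a$. Since $\sum_{d\in\mathbb Z}\lambda^{-|d|/2}=(1+\sqrt\lambda)^2/\varepsilon^2\le5/\varepsilon^2$,
$$\sum_ak_a\delta_a\le5\varepsilon^3P.\tag{3}$$
The same estimate gives $k_a\delta_a\le10\varepsilon^3$, so each payment is at most $3/k_a\le1$.

*A fixed point.* Let $\mathcal D(p,\tau)$ be the set of demand vectors obtained by assigning units to best options, with staying out counted as an option. By the fractional form of Hall's theorem, it consists of the nonnegative vectors $d$ of the correct total mass such that, for every set $E$ of options,
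$$d(E)\le\text{mass of the units that have a best option in }E .$$
The right side is upper semicontinuous in $(p,\tau)$, by continuity of costs and Fatou's lemma. So $\mathcal D$ has a closed graph and nonempty convex values.

Write $f_{a,\ell}=d_{a,\ell}-(1-\varepsilon)k_a/M$ for excess demand. Consider the correspondence
$$d\mapsto\mathcal D(p,\tau),\qquad p_a\mapsto\operatorname{proj}_{[0,2/k_a]}(p_a-f_{a,0}),\qquad \tau_{a,\ell}\mapsto\operatorname{proj}_{[s_a,1]}(\tau_{a,\ell}+f_{a,\ell})\quad(\ell\ge1).$$
Kakutani's theorem gives a fixed point.

At this point no slot has positive excess demand. If $f_{a,0}>0$, then $p_a=0$. If $f_{a,\ell}>0$ with $\ell\ge1$, then $\tau_{a,\ell}=1$. In either case the slot gives every unit negative utility, so its demand is zero, a contradiction.

*The budget.* Let $w_a=(p_a-T_a)_+$. A unit of tier $a$ has $V\ge p_a-c(s_a)$ and $U\le r^*-c(s_a)$. Since $r^*\ge T_a$, it satisfies
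$$(V-U)_+\ge(p_a-r^*)_+\ge w_a-(r^*-T_a).$$
A unit that chooses a slot of tier $a$ has $V\le p_a+\delta_a-c(s_a)$, and $U\ge T_a-c(s_a)$ by (1). So it satisfies $(V-U)_+\le w_a+\delta_a$. A unit that stays out has $(V-U)_+=0$.

Integrate $(V-U)_+$ over all units. Using (2) and the absence of excess demand,
$$\sum_ak_aw_a-2\varepsilon^2\le(1-\varepsilon)\sum_ak_a(w_a+\delta_a).$$
With (3), this gives $\sum_ak_aw_a\le2\varepsilon+5\varepsilon^2P$. Since $p_a\le T_a+w_a$, we get $P\le1+2\varepsilon+5\varepsilon^2P$, and so $P\le1+3\varepsilon$. Part 2 now follows from (3).

*Every slot is full.* If $f_{a,0}<0$, then $k_ap_a=2>P$, which is impossible. So slot $(a,0)$ is full, which forces $p_a>0$ and hence $\delta_a>0$. If $f_{a,\ell}<0$ with $\ell\ge1$, then $\tau_{a,\ell}=s_a$. That slot would strictly dominate the occupied slot $(a,0)$. This proves part 1. ∎

Fix this market and define its price list
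$$t(s)=\max\bigl(\{0\}\cup\{y_{a,\ell}:\tau_{a,\ell}\le s\}\bigr).$$
The function $t$ is nondecreasing, and
$$V(c)\ge t(s)-c(s)\ \text{ for all }c\text{ and }s,\qquad\quad t(s)<p_a\ \text{ for all }s<s_a.\tag{4}$$
The second inequality holds because otherwise the occupied slot $(a,0)$ would be strictly dominated.

### B.3 The prizes

For each slot $e=(a,\ell)$ with $\ell\ge\varepsilon M$, create a *group* of
$$m_a=\lfloor(1-4\varepsilon)k_a/M\rfloor$$
prizes of value $y_e$. List the groups in nonincreasing order of value, followed by zeros. This sequence is $\alpha$. By Lemma 8 it sums to at most $(1-4\varepsilon)(1+4\varepsilon)\le1$.

Since $k_a/M\ge1/\varepsilon$, we have $m_a\ge(1-5\varepsilon)k_a/M$. We will use two counting facts.

- Tier $a$ contributes between $(1-6\varepsilon)k_a$ and $k_a$ prizes.
- Each slot of tier $a$ is occupied by mass at least $(1+3\varepsilon)m_a$.

Fix any entrants and any NE, with quality profile $N$ and quantile function $\sigma$. Let $D_a=\varepsilon^{22}m_a$, and let $J_a$ be the number of prizes of value at least $\varepsilon\delta_a/2$. These include all prizes of tier $a$. By Lemma 8(3), any tier $b$ that contributes to them has $x_b\le16\varepsilon^{-12}x_a$. Hence
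$$m_a\le J_a\le\varepsilon^{-13}x_a,\qquad D_a\ge\varepsilon^{43}x_a/2.\tag{5}$$

**Lemma 9.** *Let $a$ be a tier, let $0\le j\le J_a$ be an integer, and let $i$ be a creator.*

1. *If $j>D_a$ and $s>\sigma(j-D_a)$, then $g_i(s)\ge\alpha_j-\delta_a/M$.*
2. *Almost surely, if $i$'s position is at least $j+D_a$, then $g_i(Q_i)\le\alpha_{j+1}+\delta_a/M$.*

*Proof.* The number of $i$'s rivals at or above a given quality is a sum of independent indicators.

In part 1, its mean at $s$ is less than $j-D_a$. The creator earns at least $\alpha_j$ unless this number reaches $j$.

In part 2, its mean at $Q_i$ is at least $j+D_a-1$. Since ties do not affect her prize, we may suppose that she loses them all. She then earns at most $\alpha_{j+1}$ unless the number is at most $j-1$.

By the Chernoff bounds and (5), each exception has probability at most
$$\exp\bigl(-D_a^2/(4J_a)\bigr)\le\exp(-\varepsilon^{100}x_a)=\exp(-u/\varepsilon^2),\qquad u=x_a/x_0\ge1.$$
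Lemma 8(3) gives $\alpha_1\le2\varepsilon^{-5}\delta_1\le2\varepsilon^{-5}u^{3/2}\delta_a$. So the exception changes the expected reward by at most
$$2\varepsilon^{-5}u^{3/2}e^{-u/\varepsilon^2}\delta_a\le2\varepsilon^{-5}e^{-1/\varepsilon^2}\delta_a\le\varepsilon^{19}\delta_a .\qquad∎$$

### B.4 No prize is underpriced

For a group $e$ of tier $b$, let $j_e$ be its last rank. Define its *threshold* and its *surplus* by
$$\rho_e=\sigma(j_e-D_b),\qquad z_e=y_e-t(\rho_e).$$

**Lemma 10.** *Every group $e$ of every tier $b$ has $z_e\le\varepsilon\delta_b$.*

*Proof.* Define the *gain* of creator $i$ with cost function $c$ as
$$\sup_s\,\bigl(g_i(s)-c(s)\bigr)-V(c).$$
Let $G(z)$ be the expected number of creators with gain at least $z$. The gain depends only on $i$ and $c$, and costs have the same law in the gated outcome as in the RO. So $G(z)$ is at least the mass of units with gain at least $z$.

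We record two facts about a group $e=(b,\ell)$.

*(F1) If $0\le d\le\ell$ is an integer and $d\delta_b/M<z_e$, then every occupant of slot $e'=(b,\ell-d)$ has gain at least $(d-1)\delta_b/M$.*

Indeed, $t(\tau_{e'})\ge y_{e'}>t(\rho_e)$, so $\tau_{e'}>\rho_e$. Lemma 9(1) gives $g_i(\tau_{e'})\ge y_e-\delta_b/M$. The claim follows because an occupant has $V=y_{e'}-c(\tau_{e'})$.

*(F2) A creator whose position lies in the core $[\,j_e-m_b+D_b,\ j_e-D_b\,]$ of $e$ almost surely has gain at most $z_e+\delta_b/M$.*

Indeed, by (4) her gain is at most $g_i(Q_i)-t(Q_i)$. Here $Q_i\ge\rho_e$, and Lemma 9(2) gives $g_i(Q_i)\le y_e+\delta_b/M$.

Suppose the lemma fails. Let $a$ be the largest tier containing a violating group, and put
$$\kappa=\varepsilon^7\delta_a,\qquad z^0=(\varepsilon-2\varepsilon^4)\delta_a,\qquad I=[\,z^0-\varepsilon^4\delta_a,\ z^0\,].$$
Call a tier $b$ *small* if $x_b\le\varepsilon^8x_a$. The small tiers contain at most $\varepsilon^8x_a$ prizes in total. Every other tier has $\delta_b\le\varepsilon^{-12}\delta_a$ by Lemma 8(3), and hence $\delta_b/M\le\kappa$.

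Let $B(z)$ be the number of prizes in groups that have surplus greater than $z$ and belong to tiers $b\le a$ that are not small. Note that $B(z)\le x_a$.

*Step 1: one violation benefits many creators.* Apply (F1) to the violating group, with each integer $d$ between $(\varepsilon-\varepsilon^4)M$ and $\varepsilon M$. This gives at least $\varepsilon^4M$ slots of tier $a$ whose occupants have gain at least $z^0$. Therefore
$$G(z^0)\ge\varepsilon^4(1-\varepsilon)k_a\ge\varepsilon^6x_a/2.\tag{6}$$

*Step 2: underpriced prizes benefit more creators than they can hold.* Let $0<z\le\varepsilon\delta_a$. For each group $(b,\ell)$ counted in $B(z)$, take $d=\lfloor zM/\delta_b\rfloor$. Since $\delta_b\ge\delta_a$, we have $d\le\varepsilon M\le\ell$. By (F1), the occupants of slot $(b,\ell-d)$ have gain at least $z-2\kappa$. Distinct groups give distinct slots, and each such slot has mass at least $(1+3\varepsilon)m_b$. Hence
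$$G(z-2\kappa)\ge(1+3\varepsilon)B(z).\tag{7}$$

*Step 3: creators who benefit must hold underpriced prizes.* Let $z\in I$, and consider the position of a creator with gain at least $z$.

Her position is below $J_a+D_a$. Otherwise Lemma 9(2) would bound her expected reward, and hence her gain, by $\varepsilon\delta_a/2+\kappa<z$.

The first $J_a$ ranks are a union of groups. So the positions below $J_a+D_a$ that lie in no core have total length at most
$$2\varepsilon^{22}J_a+D_a\le3\varepsilon^9x_a\le\varepsilon^8x_a .$$
The cores of small tiers have total length at most $\varepsilon^8x_a$ as well.

Every remaining position is in the core of a group $e$ whose tier $b$ is not small. By (F2), $z_e>z-2\kappa\ge(\varepsilon-4\varepsilon^4)\delta_a$. If $b>a$, the choice of $a$ would give
$$z_e\le\varepsilon\delta_b\le\varepsilon\lambda^{-1/2}\delta_a\le(\varepsilon-\varepsilon^3/3)\delta_a,$$
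a contradiction. So $b\le a$, and $e$ is counted in $B(z-2\kappa)$. The expected number of creators in a set of positions is at most its length. Therefore
$$G(z)\le B(z-2\kappa)+2\varepsilon^8x_a\qquad\text{for }z\in I.\tag{8}$$
In particular, $G\le2x_a$ on $I$.

*Step 4: growth.* If $z\in I$ and $G(z)\ge\varepsilon^6x_a/2$, then (7) and (8) give
$$G(z-4\kappa)\ge(1+3\varepsilon)(1-4\varepsilon^2)\,G(z)\ge(1+\varepsilon)\,G(z).$$
Start from (6) and apply this $\varepsilon^{-2}$ times. The argument of $G$ falls by $4\varepsilon^5\delta_a$ in total, so it stays in $I$. The final value of $G$ is at least
$$(1+\varepsilon)^{1/\varepsilon^2}\varepsilon^6x_a/2\ \ge\ 2^{1/\varepsilon}\varepsilon^6x_a/2\ >\ 2x_a ,$$
because $\varepsilon\le1/100$. This contradicts (8). ∎

### B.5 Completing the proof

Every group $e$ of tier $b$ has $y_e\ge p_b+\varepsilon\delta_b$. Lemma 10 therefore gives $t(\rho_e)\ge p_b$, and (4) gives $\rho_e\ge s_b$.

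Fix $s>0$. If $N^*(s)<x_1$, the claimed bound is trivial. Otherwise let $a$ be the largest index with $x_a\le N^*(s)$. Then $s_a\ge s$, so $a$ is a tier, and $x_a>N^*(s)/\lambda$.

Among the groups of tiers $1,\dots,a$, let $e$ be the last in the ranking, and let $b$ be its tier. Then $\rho_e\ge s_b\ge s$ and $j_e\ge(1-6\varepsilon)(x_a-x_0)$. Since $D_b\le\varepsilon^{22}j_e$,
$$N(s)\ \ge\ j_e-D_b\ \ge\ (1-7\varepsilon)(x_a-x_0)\ \ge\ (1-8\varepsilon)N^*(s)-x_0 .\qquad∎$$

## Appendix C. Proof of Theorem 4

**Linearising the norm.** Fix a nonzero nonnegative vector $\mathbf q$. By duality and rearrangement, there are weights $1\ge w_1\ge w_2\ge\dots\ge0$ such that $\sum_jw_jx_{(j)}\le\|\mathbf x\|$ for every nonnegative $\mathbf x$, with equality at $\mathbf q$. Here $x_{(j)}$ is the $j$-th largest entry.

Let $W$ interpolate the partial sums of $w$ linearly, with slope $w_1$ on negative arguments. Then $W$ is concave, nondecreasing and $1$-Lipschitz, with $W(0)=0$. Moreover,
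$$\|\mathbf x\|\ge\int_0^{\max_iq_i}W\bigl(|\{i:x_i\ge s\}|\bigr)\,ds,\qquad\text{with equality at }\mathbf x=\mathbf q.\tag{9}$$

**Part 1.** Let $\mathbf q$ attain OPT with largest entry $q_{\max}$, and let $S$ be the set of its positive entries. For $v\in\mathbb R^S$, define the concave function
$$F(v)=\int_0^{q_{\max}}W\Bigl(\sum_{s'\in S,\ s'\ge s}v_{s'}\Bigr)\,ds .$$
Let $\chi$ assign to each creator a lottery over $S\cup\{0\}$. Write $v(\chi)$ for the expected numbers of items at the levels in $S$, and $C(\chi)$ for the expected total cost. Choose $\chi^*$ to maximise $\log F(v(\chi))-C(\chi)$. Put $v^*=v(\chi^*)$ and $F^*=F(v^*)>0$.

The concave function $F(v(\chi))/F^*-C(\chi)$ has the same directional derivatives at $\chi^*$, so $\chi^*$ maximises it too. Comparing with $\mathbf q$ gives $\mathrm{OPT}/F^*-1\le1$, that is, $F^*\ge\mathrm{OPT}/2$.

By the optimality conditions for concave programs, $F$ has a supergradient $\pi$ at $v^*$ such that $\chi^*$ maximises $\pi\cdot v(\chi)/F^*-C(\chi)$. Set $T(s)=\pi_s/F^*$ on $S$, and $T=0$ elsewhere. Each creator's lottery is then supported on best responses to $T$. The expected payment is $\pi\cdot v^*/F^*\le1$, because $0=F(0)\le F^*-\pi\cdot v^*$.

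We have thus built a gated outcome with $\Delta=0$ and $\int_0^{q_{\max}}W(N^*(s))\,ds=F^*$. Apply Theorem 3 to it. The properties of $W$ give
$$W(N(s))\ge(1-8\varepsilon)W(N^*(s))-2\varepsilon^{-102}.$$

Let $Z$ be the realised number of items of quality at least $s$. It has mean $N=N(s)$ and variance at most $N$. For $N>0$, concavity gives $W(Z)\ge W(N)\min\{1,Z/N\}$, so
$$\mathbb E\,W(Z)\ge W(N)-W(N)/\sqrt N\ge(1-\varepsilon)W(N)-1/\varepsilon .$$
For the last step, distinguish whether $N\ge\varepsilon^{-2}$, and use $W(N)\le N$. The resulting bound is trivial when $N=0$. Integrating over $s$ and using (9),
$$\mathbb E\|\mathbf Q\|\ge(1-9\varepsilon)F^*-3\varepsilon^{-102}q_{\max}.$$

**Part 2.** Take $m$ skilled creators whose cost function satisfies
$$c(\tfrac12+\eta)\le\eta/m,\qquad c(\tfrac12+2\eta)>1,$$
and $m$ unskilled creators whose cost function satisfies
$$c(\eta)\ge(1-2\eta)/m,\qquad c(\tfrac12)\le(1-\eta)/m,\qquad c(\tfrac12+\eta)>1 .$$
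Having everyone produce quality $1/2$ costs at most $1$, so $\mathrm{OPT}\ge m$.

Fix an NE, and suppose that some unskilled creator has a best response $q\ge\eta$. Then $q<\frac12+\eta$, and her expected reward at $q$ is at least $(1-2\eta)/m$.

A skilled creator who deviates to $\frac12+\eta$ can be outranked only by other skilled creators at or above that level. All of these also outrank an item of quality $q$. So the deviation earns at least the same expected reward, and each skilled creator has utility at least $(1-3\eta)/m$. This leaves at most $3\eta$ in expected rewards for the unskilled creators.

Hence the expected number of unskilled creators with quality at least $\eta$ is at most $3\eta m/(1-2\eta)\le4\eta m$. This bound is trivial if no such best response exists. Expected total quality is therefore at most
$$m(\tfrac12+2\eta)+m\eta+4\eta m=(\tfrac12+7\eta)m .\qquad∎$$

## Appendix D. Proof of Proposition 5

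Assume $L=\|\mathbf q_-\|>0$, and take $W$ as in (9) for the vector $\mathbf q_-$. Let $k(s)=|\{i:q_i\ge s\}|-1$. All integrals below are over the $s>0$ with $k(s)\ge1$, so that $L=\int W(k(s))\,ds$. Define
$$\alpha_j=\frac1L\int W(k(s))\,\frac{2\,(k(s)+1-j)_+}{k(s)\,(k(s)+1)}\,ds .$$
These prizes are nonincreasing and sum to $1$.

Let $Z(s)$ be the realised number of items of quality at least $s$. If creator $i$ switches to $q_i$, her rank is at most $1+Z(s)$ for every $s\le q_i$. Each $s$ satisfies $s\le q_i$ for exactly $k(s)+1$ creators. So the rewards from these unilateral switches sum to at least
$$\frac2L\int W(k)\Bigl(1-\frac Zk\Bigr)_+ds\ \ge\ \frac2L\int\bigl(W(k)-W(Z)\bigr)\,ds\ \ge\ 2-\frac{2\|\mathbf Q\|}{L}.$$
The switches cost at most $\beta$ in total, and equilibrium utilities sum to at most $1$. Hence $2-2\,\mathbb E\|\mathbf Q\|/L-\beta\le1$, which is the claim.

For convex costs, apply this to $\mathbf q/2$ with $\beta=1/2$. ∎

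## Appendix E. Proof of Theorem 6

Let $A$ be the set of creators who enter. Let $r_i^*$ be a creator's expected net payment given her cost function and her action. Since she could stay out, $r_i^*\ge c_i(q_i^*)\ge0$.

In case (a), let $T$ be the posted schedule minus the fee. In case (b), let $T(s)$ be the expected net payment from entering with quality $s$. By independence, anonymity and symmetry, this is the same for all whitelisted creators and all cost functions. In both cases (1) holds and $\Delta=0$, so Theorem 3 applies.

In cases (c) and (d), let $\xi$ be the fee and put $H=R^2\varepsilon^{-4}$. We may assume $N^*(0)>H$, since otherwise the claim is trivial. Remove from $A$ the creators whose positions are at most $H$, and call the others *retained*. This changes only the accounting, not the game. It preserves the budget constraint and lowers $N^*$ by at most $H$.

It remains to find a price list for which the retained creators have premium at most $\varepsilon^2$. The number $Y$ of removed creators is a sum of independent indicators with mean $H$. Hence
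$$\mathbb E\frac1{Y+1}=\int_0^1\mathbb E\,u^Y\,du\le\int_0^1e^{-H(1-u)}\,du\le\frac1H.\tag{10}$$

**Case (c).** Denote the prizes by $\bar\alpha_j$. Let $Z^>(s)$ be the number of submitted items of quality greater than $s$. Put
$$T(s)=\mathbb E\,\bar\alpha_{1+Z^>(s)}-\xi\quad\text{for }s<1,\qquad T(1)=0.$$
For $s<1$, entering with any quality above $s$ earns at least $T(s)$. So (1) holds by continuity of costs.

Since $c_i(1)>1$, the budget gives $N^*(1)\le1<H$. Retained creators therefore have quality below $1$, and ties do not affect their prizes. Rank the items by position, which breaks ties uniformly, and let $j(i)$ be the rank of creator $i$.

Condition on a retained creator's cost function, quality and position. Then
$$r_i^*=\mathbb E\,\bar\alpha_{j(i)}-\xi,\qquad T(q_i^*)\ge\mathbb E\,\bar\alpha_{j(i)+1}-\xi.$$
The inequality holds because the count defining $T$ includes at most one item beyond her rivals'. The retained creators occupy ranks $Y+1,Y+2,\dots$, so the differences telescope. By (10),
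$$\Delta\le\mathbb E\,\bar\alpha_{Y+1}\le\mathbb E\frac{R}{Y+1}\le\frac RH\le\varepsilon^2 .$$

**Case (d).** Also discard the creators with quality zero, which does not affect $N^*(s)$ for $s>0$. Count a creator who stays out as having quality $0$, and give quality $0$ a share of $0$ in the formulas below. Let $S$ be the total submitted quality and $S_{-i}$ the total of $i$'s rivals. Put
$$T(s)=R\,\mathbb E\frac{s}{s+S}-\xi\quad\text{for }s>0,\qquad T(0)=0.$$
Since $S\ge S_{-i}$, condition (1) holds.

Let $q_i'$ be an independent copy of $q_i^*$, and define the shares
$$\phi_i=\frac{q_i^*}{q_i^*+S_{-i}},\qquad\phi_i'=\frac{q_i'}{q_i'+S_{-i}} .$$
For $q_i^*>0$,
$$\frac{q_i^*}{q_i^*+S_{-i}}-\frac{q_i^*}{q_i^*+S_{-i}+q_i'}\le\phi_i\phi_i' .$$
A retained creator has $\phi_i\le1/(Y+1)$, and the shares $\phi_i$ sum to at most $1$. Also, $\phi_i'$ has the same law as $\phi_i$. By Cauchy–Schwarz and (10),
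$$\Delta\le R\Bigl(\mathbb E\sum_{i\text{ retained}}\phi_i^2\Bigr)^{1/2}\Bigl(\mathbb E\sum_i\phi_i'^{\,2}\Bigr)^{1/2}\le\frac R{\sqrt H}=\varepsilon^2 .$$

In both cases Theorem 3 applies to the retained creators, with an additional loss of at most $H$. ∎
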